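# ON THE NUMBER OF BANDITS NEEDED BY GREEDY INDEX HEURISTICS FOR MULTI-ACTION RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hodge and Glazebrook [6] showed that the greedy index heuristic for $n$ identical indexable restless bandits with resource levels $0,\dots,A$ is asymptotically optimal when its fluid limit has a global attractor. We determine how large $n$ must be in relation to $A$. We consider $k$-state bandits in continuous time, with rewards in $[0,1]$ and with transition rates which are concave in the resource level and lie in a fixed interval $[1,\kappa]$, $\kappa>1$. Once $n$ and $A$ exceed a constant, the worst-case loss per bandit has exact order $\min\{1,\sqrt{A/n}\}$ for $k=2$, $\min\{1,A/\sqrt n\}$ for $k=3$, and $1$ for each $k\ge4$. The examples, which depend on $n$ and $A$, all have a global attractor, while the upper bounds do not assume one. The three-state upper bound rests on a quantitative form of Bendixson's criterion for Markov chains.

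*Keywords:* index heuristic; multi-action restless bandit; optimality gap; Bendixson's criterion

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60J28, 93E20

## 1. Introduction

In Whittle's *restless bandit* problem [16], a fixed proportion of $n$ Markovian projects must be active at all times, and his heuristic activates those of largest *index*. Weber and Weiss [14] proved that its loss per bandit vanishes as $n\to\infty$ if the associated fluid equation has a *global attractor*. In [15] they used Bendixson's criterion to verify this condition for three-state bandits. Glazebrook et al. [4] developed indices for a *divisible resource*, of which each bandit may receive $0,1,\dots,A$ units. Hodge and Glazebrook [6] carried the theorem of [14] over to the resulting *greedy index heuristic*, and went on to treat three-state bandits with arbitrary $A$.

Much has since been learned about such limits. Verloop [13] dispensed with indexability. Gast et al. [3] proved exponentially fast convergence when the global attractor is non-singular, meaning that it is interior to a region on which the fluid equation is affine. They note that this extends to the model of [6], and they give a singular two-action example in which the gap to the relaxation has order $n^{-1/2}$. Hong et al. [7] attain a gap of $O(n^{-1/2})$ by a different policy without any attractor, and in [8] they prove a lower bound of that order, against the relaxation, for a class of locally unstable problems. Fu et al. [2] obtain exponential concentration for multi-action problems over a finite horizon.

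The rates known for the index heuristic concern one fixed bandit and have constants which depend on it. They leave open a question peculiar to the model of [6]: what does it cost to divide the resource finely? We answer it for bandits with bounded rewards and with transition rates which are concave in the resource level and bounded above and away from zero. To guarantee a small loss, the heuristic needs of order $A$ bandits when there are two states and of order $A^2$ when there are three. With four or more states, and $A$ above a constant, no number of bandits suffices uniformly, even among problems with a global attractor. In contrast, the optimal policy is within $O(n^{-1/2})$ of the relaxation whatever the value of $A$.

To our knowledge, the three-state upper bound is the first finite-$n$ form of the theorem of [15] with explicit constants, even for $A=1$. We obtain it by applying Bendixson's idea directly to the stationary probability current of the $n$-bandit chain. For diffusions, related ideas appear in the extension of the Fokker–Planck operator to differential forms [12] and in bounds on dissipation by vorticity [1].

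Section 2 sets out the model and Section 3 states the results. The upper bounds are proved in Section 4 and the matching examples are built in Section 5. Section 6 concludes.

## 2. The model and the heuristic

Each of $n$ identical bandits has states $1,\dots,k$ and actions $0,\dots,A$. Under action $a$, a bandit in state $i$ uses $a$ units of resource, earns reward at rate $g(i,a)$, and jumps to $j\ne i$ at rate $\lambda_{ij}(a)$. We assume that
$$1\le\lambda_{ij}(a)\le\kappa,\qquad 0\le g(i,a)\le1. \tag{1}$$
A bandit is *concave* if every $\lambda_{ij}(\cdot)$ is a concave sequence. This is automatic when $A=1$.

A budget $\beta\in(0,A)$ is *admissible* if $n\beta$ is an integer. We write $R_{opt}$ for the largest long-run average total reward when exactly $n\beta$ units are allocated at all times. For the relaxation, let $r(\beta)$ be the maximum of $\sum y_{ia}g(i,a)$ over distributions $y$ on state–action pairs which satisfy the single-bandit balance equations and $\sum ay_{ia}=\beta$. The function $r:[0,A]\to[0,1]$ is concave, and $R_{opt}\le nr(\beta)$.

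In the *$W$-charge problem* a single unconstrained bandit pays $W$ per unit of resource per unit time. Its optimality equation is
$$r^W=\max_a\Big\{g(i,a)-Wa+\sum_{j\ne i}\lambda_{ij}(a)(b_j-b_i)\Big\},\qquad 1\le i\le k. \tag{2}$$
All policies are irreducible. Hence the bias $b$ is unique up to a constant, and a stationary policy is optimal exactly when it uses only maximisers in (2); see [11].

**Definition 1** ([4, 6]). A bandit is *indexable* if the $W$-charge problems have optimal policies $\sigma^W$ such that each map $W\mapsto\sigma^W(i)$ is non-increasing and onto $\{0,\dots,A\}$. Its indices are $I_i(a)=\inf\{W:\sigma^W(i)=a-1\}$ for $1\le a\le A$.

Put $I_i(0)=\infty$ and $I_i(A+1)=-\infty$. The set of charges for which a given policy is optimal is closed, so $a$ is a maximiser in state $i$ whenever $I_i(a+1)\le W\le I_i(a)$.

List the $kA$ pairs $(i,a)$, $a\geq1$, by decreasing index, breaking ties by any fixed rule which puts $(i,a)$ before $(i,a+1)$. Let $\sigma^t_i$ count the pairs with state $i$ among the first $t$. When $W$ is the index of pair $t+1$, both $\sigma^t$ and $\sigma^{t+1}$ use only maximisers.

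Let $x_i$ be the number of bandits in state $i$. Choose $t$ with
$$\sigma^t\cdot x\le n\beta\le\sigma^{t+1}\cdot x, \tag{3}$$
and let $\mu$ be the state of pair $t+1$. The *greedy index heuristic* gives $\sigma_i^t$ units to every bandit in state $i$, and one further unit to $n\beta-\sigma^t\cdot x$ of those in state $\mu$. We denote its average total reward by $R_{ind}$. Under it, $x$ jumps to $x-e_i+e_j$ at rate
$$q_{ij}(x)=x_i\lambda_{ij}(\sigma^t_i)+\mathbb I(i=\mu)\,(n\beta-\sigma^t\cdot x)\big[\lambda_{ij}(\sigma^t_i+1)-\lambda_{ij}(\sigma^t_i)\big]. \tag{4}$$
These formulae agree where the regions (3) overlap, so they define continuous piecewise affine functions of real $x\geq0$ with $\sum x_i=n$. Set
$$F(x)=\sum_{i\ne j}q_{ij}(x)(e_j-e_i),\qquad z=x/n,\qquad f(z)=F(nz)/n.$$
The *fluid equation* is $\dot z=f(z)$. By a *global attractor* we mean an equilibrium which is globally asymptotically stable on the simplex. Probabilities and expectations always refer to stationary distributions.

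## 3. Results

We first record that a large value of $A$ does not weaken the relaxation. The proof adapts the virtual-bandit policy of Hong et al. [7].

**Proposition 1.** *Under (1), every admissible budget satisfies $r(\beta)-R_{opt}/n\le2\kappa k^{3/2}/\sqrt n$.*

*Proof.* We may assume that $n\ge k+1$. Take a basic optimal solution $y$ of the relaxation. It has at most $k+1$ non-zero entries. Consider a virtual bandit which, on entering state $j$, selects action $a$ with probability proportional to $y_{ja}\sum_{l\neq j}\lambda_{jl}(a)$ and keeps it until it leaves. Its stationary state–action law is $y$. Attach an independent virtual bandit to each real one.

For each $(i,a)$, let as many as possible, but at most $\lfloor ny_{ia}\rfloor$, of the real bandits whose partner is at $(i,a)$ use action $a$. Call the remaining bandits *free*. The non-free bandits use at most $n\beta$ units and leave at most $n(A-\beta)$ units of their own capacity unused. The free bandits can therefore complete the budget exactly. By the binomial variance bound, the mean proportion $\varphi$ of free bandits satisfies
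$$\varphi\le\tfrac12\sqrt{(k+1)/n}+(k+1)/n\le2\sqrt{k/n}.$$

Let partners jump together when their states and actions agree, and independently otherwise. Equal states can separate only when the real bandit is free, and then at rate at most $2(k-1)\kappa$. Unequal states merge at rate at least $2$. The mean proportion of unequal states is thus at most $(k-1)\kappa\varphi$, and the reward per bandit is at least $r(\beta)-k\kappa\varphi$. A policy using auxiliary randomness cannot earn more than $R_{opt}$. ∎

For the heuristic the position is different.

**Theorem 1.** *Let the bandit be indexable and satisfy (1), and let $\beta$ be admissible.*

*(a) If $k=2$, then $r(\beta)-R_{ind}/n\le3\kappa^2\sqrt{A/n}$.*

*(b) If $k=3$ and the bandit is concave, then $r(\beta)-R_{ind}/n\le19\kappa^{5/2}A/\sqrt n$.*

To state the converse, define
$$\ell_2=\min\{1,\sqrt{A/n}\},\qquad \ell_3=\min\{1,A/\sqrt n\},\qquad \ell_k=1\quad(k\ge4).$$

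**Theorem 2.** *For each $k\ge2$ and $\kappa>1$ there are $c>0$ and $n_0$ with the following property. For all $n,A\ge n_0$ there exist an indexable $k$-state bandit satisfying (1), whose rates and rewards are non-decreasing and concave in $a$, and an interval of budgets of length $c\ell_kA$ such that:*

*(i) for every budget in the interval, the fluid equation has a global attractor;*

*(ii) the interval contains admissible budgets, and each of them has $(R_{opt}-R_{ind})/n\ge c\ell_k$.*

The loss per bandit never exceeds $1$, so the two theorems combine as follows.

**Corollary 1.** *Fix $k\geq2$ and $\kappa>1$, and let $n,A\ge n_0$. The supremum of $(R_{opt}-R_{ind})/n$, over concave indexable bandits satisfying (1) and admissible budgets for which there is a global attractor, lies between two positive constant multiples of $\ell_k$.*

**Remark 1.** When $\ell_k=1$, the bad budgets fill a fixed proportion of $(0,A)$, so the loss is not an effect of a singular budget. There is no conflict with the limit theorems of [3, 6], which hold the bandit fixed as $n$ grows.

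## 4. Guarantees in two and three dimensions

The proof of Theorem 1 does not locate the equilibrium. Instead we show that the heuristic does well wherever the drift is small, and then bound the mean squared drift.

**Lemma 1.** *For an indexable bandit satisfying (1), with any $k$, we have $r(\beta)-R_{ind}/n\le\kappa\,\mathbb E\|f(z)\|_1$.*

*Proof.* Fix $x$. The proportions in which the heuristic assigns actions at $x$ define a single-bandit rule mixing $\sigma^t$ and $\sigma^{t+1}$. (If $x_\mu=0$, take $\sigma^t$.) Let $Q$, $\bar g$ and $\bar\sigma$ be its averaged generator, rewards and resource levels, and let $\pi$ be the stationary law of $Q$. Then $f(z)=zQ$ and $z\cdot\bar\sigma=\beta$, and the current reward per bandit is $z\cdot\bar g$. The rule uses only maximisers for a single charge, so
$$\pi\cdot\bar g=r(B),\qquad\text{where } B=\pi\cdot\bar\sigma.$$

Subtracting $1$ from each off-diagonal rate of $Q$ leaves a generator $Q'$, and $f(z)=(z-\pi)(Q'-kI)$. Since $k(kI-Q')^{-1}$ is a stochastic matrix,
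$$\|z-\pi\|_1\le\|f(z)\|_1/k.$$
Balance at state $i$ gives $1-\pi_i\le(k-1)\kappa\pi_i$, and so $\pi_i\ge1/(k\kappa)$.

Let $\tau=\min_{i:z_i>0}\pi_i/z_i\le1$. Then $1-\tau\le\frac12k\kappa\|z-\pi\|_1$. Also $B\ge\tau\beta$ and $A-B\ge\tau(A-\beta)$, so $B=\tau\beta+(1-\tau)\beta'$ for some $\beta'\in[0,A]$. Concavity gives $r(B)\ge\tau r(\beta)$. Hence
$$r(\beta)-z\cdot\bar g\le(1-\tau)+\tfrac12\|z-\pi\|_1\le\kappa\|f(z)\|_1.$$
Now take expectations. ∎

Call two lattice points *neighbours* if they differ by some $e_i-e_j$.

**Lemma 2.** *Each rate (4) differs by at most $2A\kappa$ between neighbours. If the bandit is concave, then $q_{ij}(x)-q_{ij}(x-e_i+e_j)\ge1$ whenever $x_i\ge1$.*

*Proof.* On a region (3), the derivative of (4) in a direction $e_h-e_l$ has modulus at most $\kappa+A\kappa$. In the direction $e_i-e_j$ it equals
$$\lambda_{ij}(\sigma_i^t)+\mathbb I(i=\mu)(\sigma_j^t-\sigma_i^t)\big[\lambda_{ij}(\sigma_i^t+1)-\lambda_{ij}(\sigma_i^t)\big]. \tag{5}$$
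For $i\ne\mu$ this is at least $1$. For $i=\mu$ it is the value at $\sigma^t_j$ of the line through two consecutive points of a concave sequence, so it is at least $\lambda_{ij}(\sigma_j^t)\ge1$. Integrate along the segment joining the neighbours. ∎

**Remark 2.** The sum of (5) over $i\ne j$ is minus the divergence of $f$. Lemma 1 of [6], in the version of 5 August 2014, computes with the actions held fixed and so omits the second term of (5). For $A\ge2$ that term can make (5) negative, and concavity prevents this. We therefore do not use the three-state theorem of [6].

The next lemma is our form of Bendixson's criterion. It makes no reference to bandits. Write $S_n=\{x\in\mathbb Z_+^k:\sum x_i=n\}$.

**Lemma 3.** *Consider a stationary Markov chain on $S_n$, $n\ge2$, which jumps from $x$ to $x-e_i+e_j$ at rate $q_{ij}(x)$, with $q_{ij}(x)=0$ when $x_i=0$. Let $F$ be its drift and $q$ its total jump rate. Suppose that each $q_{ij}$ differs by at most $L$ between neighbours.*

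*(a) If $k=2$, then $\mathbb E\|F\|_2^2\le2L\,\mathbb Eq$.*

*(b) If $k=3$ and*
$$\sum_{i\ne j}\big[q_{ij}(w+e_i+e_j)-q_{ij}(w+2e_j)\big]\ge\gamma>0\qquad\text{for all }w\in S_{n-2}, \tag{6}$$
*then $\mathbb E\|F\|_2^2\le4L(1+18L/\gamma)\,\mathbb Eq$.*

*Proof.* Let $p$ be the stationary law. Put $q_{ii}=-\sum_{j\ne i}q_{ij}$, so that $F_l=\sum_hq_{hl}$. Define the currents
$$J_l(y)=\sum_hp(y+e_h)\,q_{hl}(y+e_h),\qquad y\in S_{n-1}.$$
Since $q_{hl}(x)=0$ when $x_h=0$,
$$\mathbb E\|F\|_2^2=\sum_{y,l,h}p(y+e_h)\,q_{hl}(y+e_h)\,F_l(y+e_h).$$
Replace the last factor by $F_l(y+e_l)$. This affects only the terms with $h\ne l$, and changes that factor by at most $2(k-1)L$. Thus
$$\mathbb E\|F\|_2^2\le\sum_{y,l}J_l(y)F_l(y+e_l)+2(k-1)L\,\mathbb Eq. \tag{7}$$

Introduce the homogeneous polynomials $\hat J_l=\sum_yJ_l(y)X^y$. The rows of $(q_{hl})$ sum to zero, so $\sum_l\hat J_l=0$. The balance equations for $p$ say that $\sum_lX_l\hat J_l=0$. When $k=2$ these identities force $J=0$, which proves (a).

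When $k=3$ they give $(X_1-X_3)\hat J_1+(X_2-X_3)\hat J_2=0$. By unique factorisation there is a homogeneous polynomial $\hat\psi$ of degree $n-2$ with
$$\hat J_1=(X_2-X_3)\hat\psi,\qquad \hat J_2=(X_3-X_1)\hat\psi,\qquad \hat J_3=(X_1-X_2)\hat\psi.$$
Its coefficients $\psi(w)$, taken to be zero off $S_{n-2}$, form a stream function for the current. For each permutation $(i,j,l)$ of $(1,2,3)$,
$$\operatorname{sgn}(ijl)\,J_l(y)=\psi(y-e_i)-\psi(y-e_j). \tag{8}$$
Substitute (8) into (7) and collect the coefficient of $\psi(w)$. For $l=1$ it is $F_1(w+e_1+e_2)-F_1(w+e_1+e_3)$, which has modulus at most $4L$, and the other values of $l$ are alike. Hence
$$\mathbb E\|F\|_2^2\le12L\|\psi\|_1+4L\,\mathbb Eq. \tag{9}$$

To bound $\psi$, we estimate in two ways the quantity
$$M(w)=\sum_{i\ne j}q_{ij}(w+e_i+e_j)\big[\psi(w)-\psi(w+e_i-e_j)\big],\qquad w\in S_{n-2}.$$
By the triangle inequality, $|M(w)|$ is at least the same expression with $|\psi|$ in place of $\psi$. Sum over $w$, and use $w+e_i-e_j$ as the variable in the negative terms. Condition (6) then gives
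$$\|M\|_1\ge\gamma\|\psi\|_1. \tag{10}$$

On the other hand, apply (8) with $y=w+e_i$, and write $x^{ih}=w+e_i+e_h$. With $\operatorname{sgn}=0$ for repeated indices,
$$M(w)=\sum_{i,h}p(x^{ih})\sum_{j,l}\operatorname{sgn}(ijl)\,q_{ij}(x^{ij})\,q_{hl}(x^{ih}).$$
Suppose that $q_{ij}(x^{ij})$ is replaced by $q_{ij}(x^{ih})$. The inner sum becomes the $i$th component of the cross product of rows $i$ and $h$ of the rate matrix at $x^{ih}$. Both rows are orthogonal to $(1,1,1)$, so the three components of their cross product are equal. Since $x^{ih}=x^{hi}$, the terms are now antisymmetric in $(i,h)$ and sum to zero.

The replacement changes each inner sum by at most $2L|q_{hh}(x^{ih})|$. Summing over $w$, $i$ and $h$ gives $\|M\|_1\le6L\,\mathbb Eq$. Together with (9) and (10), this proves (b). ∎

*Proof of Theorem 1.* The case $n=1$ is trivial. Otherwise Lemma 2 lets us take $L=2A\kappa$, and $\gamma=6$ in case (b). Also $q\le(k-1)\kappa n$. Lemma 3 gives
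$$\mathbb E\|f\|_2^2\le4\kappa^2A/n\quad(k=2),\qquad \mathbb E\|f\|_2^2\le112\kappa^3A^2/n\quad(k=3).$$
Apply Lemma 1 and the inequality $\mathbb E\|f\|_1\le(k\,\mathbb E\|f\|_2^2)^{1/2}$. ∎

## 5. Matching examples

One family of bandits serves for every $k$. State $d$ has top priority and takes $A$ units. What remains goes first to state $1$, which is best served with $m$ units. Fluctuations in the population of state $d$ therefore reach state $1$ magnified by the factor $A/m$.

Fix $k$ and $\kappa>1$. From now on $c$ and $C$ denote positive constants which depend only on $k$ and $\kappa$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants. Put
$$d=\min\{k,4\},\qquad \eta=\min\{\kappa-1,\tfrac12\},\qquad \theta=\Big(\frac{\eta}{k+\eta}\Big)^{d-2}.$$
The family has two parameters: a number $\epsilon\in[\eta/80,\eta/20]$, and a positive integer $m$ such that $G:=A/m\ge20$. Write
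$$s(a)=\min\{a/m,20\},\qquad \tilde a=(a-20m)_+,$$
so that $a=ms(a)+\tilde a$. All transition rates equal $1$, except that
$$\lambda_{12}(a)=1+\epsilon s(a),\qquad \lambda_{j,j+1}(a)=1+\eta\quad(2\le j<d).$$
These rates are non-decreasing and concave, and lie in $[1,\kappa]$.

For the rewards, let
$$\delta=\frac{\theta\epsilon}{4k},\qquad \chi(s)=|s-1|+\frac{(s-1)^2}{40},\qquad \nu(a)=\frac aA+\frac{a^2}{2A^2}.$$
Both functions are strictly convex. The slopes of $\chi$ on $[0,20]$ lie in $(-2,2)$, and the increments of $\nu$ lie in $(1/A,2/A)$. Define
$$g_0(1,a)=-\delta\chi(s(a))-\nu(\tilde a),\qquad g_0(d,a)=-\nu(A-a),\qquad g_0(j,a)=-\nu(a)\quad(j\ne1,d).$$
We shall calculate with $g_0$, which takes values in $[-2,0]$. The rewards promised in Theorem 2 are
$$g(i,a)=\frac16\Big\{3+g_0(i,a)+\frac{2a}A+\frac{\theta}{2k}\sum_{j\ne i}\lambda_{ij}(a)\big[\mathbb I(i=1)-\mathbb I(j=1)\big]\Big\}.$$
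The last term in the braces is $2\delta s(a)$ plus a constant in state $1$, and is constant in the other states. It follows that $g$ is increasing and concave in $a$, with values in $[0,1]$. That term measures net flow out of state $1$, so it has long-run average zero under every policy. Passing from $g_0$ to $g$ therefore preserves indexability and the order of the indices, and divides $R_{opt}-R_{ind}$ by $6$.

**Lemma 4.** *The bandit is indexable. In the order of decreasing index, the pairs $(d,1),\dots,(d,A)$ come first and are followed by $(1,1),\dots,(1,20m)$.*

*Proof.* Normalise the bias in (2) by $\sum_jb_j=r^W$. Outside state $1$ the action does not affect the rates, so the maximisers are those of
$$\rho_d=\max_a\{-\nu(A-a)-Wa\}\quad\text{in state }d,\qquad \rho_0=\max_a\{-\nu(a)-Wa\}\quad\text{elsewhere}.$$
By strict convexity these maximisers decrease through every level as $W$ increases. The indices exceed $1/A$ in state $d$ and are below $-1/A$ in states other than $1$ and $d$.

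Equation (2) gives $kb_d=\rho_d$ and $kb_j=\rho_0+\eta(b_{j+1}-b_j)$ for $2\le j<d$. Hence $kb_2=\rho_0+\theta(\rho_d-\rho_0)$. Put $\Phi=\epsilon(b_2-b_1)-mW$. In state $1$ we have $kb_1=\max_aT(a)$, where
$$T(a)=\Phi s(a)-\delta\chi(s(a))-\nu(\tilde a)-W\tilde a.$$
Therefore
$$\frac k\epsilon(\Phi+mW)+\max_aT(a)=\rho_0+\theta(\rho_d-\rho_0). \tag{11}$$

Suppose that $W\ge1/A$. Then $\rho_0=0$ and $\rho_d\le-1$, while $\max T\ge T(0)\ge-\theta/2$. So (11) gives $\Phi\le-2\delta$, and the only maximiser is $a=0$.

Suppose that $W\le-1/A$. Then $\rho_d=A|W|\ge\rho_0+1$ and $\max T\le20\Phi_++\rho_0$. Since $20\le k/\epsilon$, (11) gives $\Phi\ge2\delta$. Thus $T$ increases strictly up to $a=20m$, and $\tilde a$ maximises $-\nu(\tilde a)-W\tilde a$. As $W$ rises to $-1/A$, the maximiser descends through every level from $A$ to $20m$.

Finally, if $|W|\le1/A$ then every maximiser has $\tilde a=0$, and (11) becomes
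$$\frac k\epsilon\Phi+\max_{a\le20m}\{\Phi s(a)-\delta\chi(s(a))\}=-\Big(\frac{km}\epsilon+\theta A\Big)W.$$
The left side is continuous and strictly increasing in $\Phi$. So $\Phi$ decreases continuously in $W$, from at least $2\delta$ to at most $-2\delta$. By strict convexity of $\chi$, the maximiser descends through every level from $20m$ to $0$. ∎

Let $nu$ be the sum of $s(a)$ over the bandits in state $1$ under the heuristic. By Lemma 4,
$$u=\min\{G(\beta/A-z_d)_+,\,20z_1\}, \tag{12}$$
and the drift is
$$f(z)=\mathbf 1-kz+\epsilon u\,(e_2-e_1)+\eta\sum_{2\le j<d}z_j(e_{j+1}-e_j). \tag{13}$$

Let $\pi$ be the stationary law of the policy which uses $m$ units in state $1$, $A$ units in state $d$ and none elsewhere. Then $\pi_1=1/(k+\epsilon)$. Put
$$\beta^*=m\pi_1+A\pi_d,\qquad \Delta=|\beta-\beta^*|/A.$$
This policy earns zero under $g_0$, so $r(\beta^*)=0$. Since $c\le\beta^*/A\le1-c$, concavity gives $r(\beta)\ge-C\Delta$. Moreover $\chi(s)\ge|s-1|$ implies that $R_{ind}/n\le-\delta\,\mathbb E|u-z_1|$. Proposition 1 now yields
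$$(R_{opt}-R_{ind})/n\ge c\,\mathbb E|u-z_1|-C\Delta-C/\sqrt n. \tag{14}$$

We also need the equilibrium. If $u$ is frozen in (13), the resulting equilibrium has $z_1=(1-\epsilon u)/k$ and $z_d=z_d^0+\theta\epsilon u/k$, where $z_d^0$ is the value for $u=0$. Let $z^*$ be the point which corresponds to
$$u^*=\frac{G(\beta/A-z_d^0)}{1+K},\qquad\text{where } K=\frac{G\theta\epsilon}k. \tag{15}$$
At $\beta=\beta^*$ we have $u^*=\pi_1$ and $z^*=\pi$. Since $G/(1+K)\le C$, in general
$$|u^*-\pi_1|+\|z^*-\pi\|_2\le C\Delta. \tag{16}$$
We always take $\Delta$ small enough that $u^*$ and $z_1^*$ are within one per cent of $\pi_1$. Then (12) holds at $z^*$ with $u=u^*$, so $z^*$ is an equilibrium of the fluid equation.

**Lemma 5.** *For $n,A\ge n_0$, the parameters $m$ and $\epsilon$ can be chosen so that the following holds whenever $\Delta\le c\ell_k$. The point $z^*$ is a global attractor and, if $\beta$ is admissible, $\mathbb E|u-z_1|\ge c\ell_k$.*

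*Proof of Theorem 2.* Insert Lemma 5 into (14). The term $C\Delta$ is absorbed by restricting $\Delta$ to a smaller multiple of $\ell_k$. Since $\ell_k\ge\sqrt{n_0/n}$, the term $C/\sqrt n$ is absorbed by increasing $n_0$. For large $n_0$ the interval of budgets is longer than $1/n$, so it contains an admissible one. ∎

We prove Lemma 5 in three cases. Throughout, $\xi=z_d-z_d^*$ and $\mathcal L$ is the generator of the chain, so that $\mathbb E\mathcal L\Psi=0$ for every function $\Psi$. The total jump rate is at most $Cn$. Jumps which change $\xi$, always by $\pm1/n$, have total rate at least $n$. We use Taylor's formula to compare $\mathcal L\Psi$ with $\dot\Psi=f\cdot\nabla\Psi$, and we use the Paley–Zygmund inequality
$$\mathbb P(U\ge\tfrac12\mathbb EU)\ge(\mathbb EU)^2/(4\,\mathbb EU^2)\qquad(U\ge0).$$

### 5.1. Two states

Take $\epsilon=\eta/20$ and $m=\lceil A/n\rceil$, so that $\frac12\min\{A,n\}\le G\le n$. Here $u=u_0(\xi)$ and $\dot\xi=-\phi(\xi)$, where
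$$u_0(\xi)=\big(\min\{u^*-G\xi,\ 20(z_1^*-\xi)\}\big)_+,\qquad \phi(\xi)=2\xi-\epsilon(u_0(\xi)-u^*).$$
The function $u_0$ is non-increasing, is $CG$-Lipschitz, is bounded by $C$ on $[-1,1]$, and equals $u^*-G\xi$ for $|\xi|\le c/G$. Put $U(\xi)=\int_0^\xi\phi$. These four properties give, on $[-1,1]$,
$$|u_0-u^*|\asymp|\phi|\asymp\min\{G|\xi|,1\},\qquad U\asymp\xi\phi\asymp\min\{G\xi^2,|\xi|\}. \tag{17}$$
In particular, $z^*$ is a global attractor.

From $\mathcal L\xi^2=-2\xi\phi+q/n^2$ we obtain $\mathbb EU\asymp1/n$. Next take $\Psi$ with $\Psi'=\xi U$. By (17), $\Psi''\le C(U(\xi)+G/n^2)$ within one jump of $\xi$. Thus
$$\mathcal L\Psi\le-cU^2+C(U+G/n^2)/n,$$
and so $\mathbb EU^2\le C/n^2$. The Paley–Zygmund inequality and (17) show that $G|\xi|\ge c\sqrt{G/n}$ with probability at least $c$.

Also $\mathbb E|z_1-z_1^*|=\mathbb E|\xi|\le C/\sqrt n$, because $\xi^2\le CU$. By (16) and (17),
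$$\mathbb E|u-z_1|\ge c\sqrt{G/n}-C/\sqrt n-C\Delta.$$
Increasing $n_0$ makes $G$ as large as we please, and Lemma 5 follows for $k=2$.

### 5.2. Three states

With two states, strong feedback shrinks the fluctuations of $\xi$. An intermediate state turns the system into an oscillator whose damping does not grow with $G$, and we shall see that the fluctuations stay of order $n^{-1/2}$. Resonance of this kind is familiar in population models [10].

Take $\epsilon=\eta/20$ and $m=\lceil A/\sqrt{c_0n}\rceil$, with a small constant $c_0$ to be fixed below. Then
$$\tfrac12\min\{A,\sqrt{c_0n}\}\le G\le\sqrt{c_0n}.$$
Use the affine coordinates $\xi$ and $v=f_3(z)=-3\xi+\eta(z_2-z_2^*)$. In them,
$$z_1=z_1^*-(1+3/\eta)\xi-v/\eta,\qquad u=\big(\min\{u^*-G\xi,\,20z_1\}\big)_+,$$
$$\dot\xi=v,\qquad \dot v=-(6+\eta)v-3(3+\eta)\xi+\epsilon\eta(u-u^*).$$
Let $u_0(\xi)$ be the value of this formula for $u$ at $v=0$, and put
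$$\phi(\xi)=3(3+\eta)\xi-\epsilon\eta(u_0(\xi)-u^*),\qquad U(\xi)=\int_0^\xi\phi.$$
The function $u_0$ has the same four properties as before, so (17) holds. In addition, $\phi'\ge9$.

Since $u$ is non-increasing and $(20/\eta)$-Lipschitz in $v$, we may write
$$\dot v=-\phi(\xi)-\Gamma v,\qquad\text{with } 6\le\Gamma=\Gamma(z)\le7.$$
The energy $H=\frac12v^2+U(\xi)$ satisfies $\dot H=-\Gamma v^2$. By LaSalle's invariance principle [9], $z^*$ is a global attractor.

For the chain we have
$$\mathcal LH=-\Gamma v^2+\mathcal R,\qquad \mathcal L(\xi v)=v^2-\xi\phi-\Gamma\xi v+O(1/n). \tag{18}$$
As $H$ is convex and $\phi'\le CG$, the remainder satisfies $0\le\mathcal R\le CG/n$. As $\phi'\ge cG$ within distance $c/G$ of zero, and $G/n\le c_0$ is small, we also have $\mathcal R\ge cG/n$ when $|\xi|\le c/G$, for a smaller constant $c$.

We first bound the energy from above. Let $V=H+\xi v$. Since $U\ge\frac92\xi^2$, we have $|\xi v|\le H/3$, so $V\asymp H$. Using $\xi\phi\ge9\xi^2$ in (18) gives
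$$\mathcal LV\le-\tfrac32v^2-\tfrac12\xi\phi+CG/n\le-cV+CG/n.$$
By (17), $\phi^2\le CGU$. Hence one jump changes $V$ by at most $C\sqrt{GV}/n+CG/n^2$, and
$$\mathcal LV^2\le-cV^2+C(G/n)V+CG^2/n^3.$$
Taking expectations in these two inequalities yields
$$\mathbb EV\le CG/n,\qquad \mathbb EV^2\le C(G/n)^2. \tag{19}$$

We now bound it from below. By (17), (19) and Markov's inequality, the event $|\xi|>c/G$ has probability at most $CG^2/n$. Fix $c_0$ so that this is at most $\frac12$. The first identity in (18) then gives
$$7\,\mathbb Ev^2\ge\mathbb E\mathcal R\ge cG/n.$$
The second, together with $7|\xi v|\le\frac12v^2+CU$, gives $\mathbb Ev^2\le C\,\mathbb EU+C/n$. So $\mathbb EU\ge cG/n$ once $n_0$, and with it $G$, is large.

By (19) and the Paley–Zygmund inequality, $U\ge cG/n$ with probability at least $c$. On that event $|\xi|\ge c/\sqrt n$, and so $|u_0(\xi)-u^*|\ge cG/\sqrt n$. Finally,
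$$|u-u_0(\xi)|+|z_1-z_1^*|\le C(|v|+|\xi|),$$
and the right side has mean at most $C\sqrt{G/n}$ by (19). Therefore
$$\mathbb E|u-z_1|\ge cG/\sqrt n-C\sqrt{G/n}-C\Delta,$$
which proves Lemma 5 for $k=3$.

### 5.3. Four or more states

The feedback now passes through three stages, as in Goodwin's oscillator [5]. We tune it to the edge of stability, where noise accumulates without damping. Write
$$(D+k)(D+k+\eta)^2=D^3+a_2D^2+a_1D+a_0.$$
By (13), this operator, with $D=\mathrm d/\mathrm dt$, sends $\xi$ to $\epsilon\eta^2(u-u^*)$. Note that $\epsilon\eta^2G=Ka_0$. Define the critical value $K_c$ by
$$1+K_c=\frac{a_1a_2}{a_0}=5+\frac{2k}{k+\eta}+\frac{2(k+\eta)}k<10.$$
Put $G_c=20kK_c/(\theta\eta)$ and $m=\lfloor A/G_c\rfloor$. For $A\ge G_c$ we have $G_c\le G\le2G_c$, so $G$ is now bounded by a constant. The value of $\epsilon$ at which $K=K_c$ is
$$\epsilon_c=kK_c/(\theta G)\in[\eta/40,\eta/20].$$
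We consider $\epsilon\in[\epsilon_c/2,\epsilon_c]$.

*The cap in (12) is rarely active.* Let
$$\mathcal D=\{z:\ z_4\ge z_4^0-1/(kG),\ \ z_1\ge3/(5k)\}.$$
By (15), on $\mathcal D$ we have $G(\beta/A-z_4)\le10u^*+1/k\le12/k\le20z_1$. Hence $u=(u^*-G\xi)_+$ there. Since $0\le u\le20z_1$, every fluid trajectory satisfies
$$\liminf z_4\ge z_4^0,\qquad \liminf z_1\ge1/(k+20\epsilon)\ge8/(9k).$$
Every trajectory therefore stays in $\mathcal D$ from some time on.

In the chain, each bandit is reset to a uniformly chosen state at rate $k$, and between resets it can move only along $1\to2\to3\to4$. Use common Poisson clocks to compare it with two copies, in which the first of these moves has rate $0$ and rate $20\epsilon$ respectively. After the first reset, the bandit is in state $4$ whenever the first copy is, and in state $1$ whenever the second copy is. Thus $x_4$ and $x_1$ stochastically dominate $\mathrm{Bin}(n,z_4^0)$ and $\mathrm{Bin}(n,1/(k+20\epsilon))$. By Hoeffding's inequality,
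$$\mathbb P(z\notin\mathcal D)\le2e^{-cn}. \tag{20}$$

*A Lyapunov function.* On $\mathcal D$ the equation for $\xi$ is
$$(D+a_2)(D^2+a_1)\xi=\omega(\xi),\qquad \omega(\xi)=a_0\big[K_c\xi-K\min\{\xi,u^*/G\}\big],$$
and $0\le\omega(\xi)/\xi\le a_0K_c\le0.9\,a_1a_2$. By (13), the quantities $\xi,\dot\xi,\ddot\xi$ are affine coordinates for $(z_2,z_3,z_4)$. So are
$$v_1=\dot\xi+a_2\xi,\qquad v_2=\ddot\xi+a_2\dot\xi,\qquad w=\ddot\xi+a_1\xi,$$
because $(a_2^2+a_1)\xi=a_2v_1-v_2+w$. On $\mathcal D$ they satisfy
$$\dot v_1=v_2,\qquad \dot v_2=\omega-a_1v_1,\qquad \dot w=\omega-a_2w.$$
We use a function of Lur'e–Popov type (see [9]):
$$H=\tfrac12(a_1v_1^2+v_2^2),\qquad V=H+\tfrac12w^2-a_2\int_0^\xi\omega.$$
The Cauchy–Schwarz inequality gives
$$2H+w^2\ge\frac{a_1(a_2^2+a_1)^2}{a_2^2+2a_1}\,\xi^2\ge a_1a_2^2\xi^2.$$
Hence
$$0.1\,(H+\tfrac12w^2)\le V\le H+\tfrac12w^2. \tag{21}$$
On $\mathcal D$, using $a_1\xi\omega\ge\omega^2/(0.9a_2)$, we find
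$$\dot H=\omega v_2,\qquad \dot V=2\omega w-a_1\xi\omega-a_2w^2\le-0.1\,a_2w^2. \tag{22}$$

If $\epsilon<\epsilon_c$, then $\omega$ vanishes only at zero, so $w\equiv0$ forces $\xi\equiv0$. LaSalle's principle shows that $(z_2,z_3,z_4)$ converges to its equilibrium value. By (13), so do the other coordinates. Stability follows from (13), (21) and (22), since $z^*$ is interior to $\mathcal D$. Thus $z^*$ is a global attractor when $\epsilon<\epsilon_c$.

*The loss at the critical value.* Now let $\epsilon=\epsilon_c$, so that $\omega(\xi)=0$ for $\xi\le u^*/G$. Choose a constant $\tau>0$ such that $H\le\tau$ and $w^2\le\tau$ together imply $\omega=0$. Let $\zeta$ be a smooth function with $\zeta(t)=t$ for $t\le\tau/2$ which is constant for $t\ge\tau$. Put $\tau'=\tau/40$ and
$$\Psi=\zeta(H)-C_1(V-\tau')_+^2.$$

On $\mathcal D$, the derivative $\zeta'(H)\omega v_2$ of the first term is bounded, and it vanishes unless $w^2>\tau$. By (21) and (22), the derivative of the second term is non-negative, and it is at least $cC_1$ when $w^2>\tau$. We fix the constant $C_1$ so large that $\dot\Psi\ge0$ throughout $\mathcal D$. The gradient of $\Psi$ is bounded by $C$ and is $C$-Lipschitz. Hence $\mathcal L\Psi\ge-C/n$ on $\mathcal D$, and $\mathcal L\Psi\ge-C$ everywhere.

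Suppose that $z\in\mathcal D$ and $V\le\tau'/2$. For large $n$, (21) shows that $\Psi=H$ at $z$ and at all its neighbours. Now $H$ is a convex quadratic, and
$$v_1=2(k+\eta)\xi+\eta(z_3-z_3^*)$$
changes by at least $1/n$ at each jump into or out of state $4$. So $\mathcal L\Psi\ge c/n$ at such points. The identity $\mathbb E\mathcal L\Psi=0$ and (20) give
$$c\,\mathbb P(V\le\tau'/2)\le C\,\mathbb P(V>\tau'/2)+Cne^{-cn}.$$
For large $n$ it follows that $\mathbb P(V>\tau'/2)\ge c$. By (16) and (21), $\mathbb E\|z-\pi\|_2^2\ge c$ provided that $\Delta$ is below a small constant.

Let $P$ be the generator of the moves $1\to2\to3\to4$ at rates $\epsilon,\eta,\eta$. Its Euclidean operator norm is at most $1$, and (13) can be written as
$$f(z)=(z-\pi)(P-kI)+\epsilon(u-z_1)(e_2-e_1).$$
Therefore
$$\mathcal L\|z-\pi\|_2^2\le-2(k-1)\|z-\pi\|_2^2+C|u-z_1|+C/n,$$
and so $\mathbb E|u-z_1|\ge c$ for $n\geq n_0$.

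It remains to step back from the critical value. For fixed $n$ and $A$ there are finitely many admissible budgets. For each of them, $\Delta$ and the stationary law are continuous in $\epsilon$. Taking $\epsilon$ just below $\epsilon_c$ therefore preserves the last bound, with the constants halved, and makes $z^*$ a global attractor. This completes the proof of Lemma 5. ∎

## 6. Conclusion

For concave indexable bandits satisfying (1), we have found the worst-case order of the loss of the greedy index heuristic jointly in $n$ and $A$, for every fixed number of states. The dependence on $A$ belongs to the heuristic, since the gap between the optimal policy and the relaxation has a bound free of $A$.

Three states mark a boundary in a second sense, beyond the one found in [14, 15]. Up to that point, contraction of area gives a guarantee which is uniform over bandits and budgets. Beyond it, for $A$ above a constant, even a verified global attractor gives no such guarantee.

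We do not claim that the powers of $\kappa$ in Theorem 1 are best possible. Our bounds for bandits also require every transition rate to be positive. Lemma 3 does not, and it may be of use for other planar population processes.

## References

[1] H. De and A. Godec. Vorticity and level-set variations of invariant current bound steady-state dissipation. arXiv:2306.13647, 2023.

[2] J. Fu, B. Moran, and J. Niño-Mora. Weakly-coupled multi-action restless bandits – exponential convergence in probability. arXiv:2604.15683, 2026.

[3] N. Gast, B. Gaujal, and C. Yan. Exponential convergence rate for the asymptotic optimality of Whittle index policy. arXiv:2012.09064, 2020.

[4] K. D. Glazebrook, D. J. Hodge, and C. Kirkbride. General notions of indexability for queueing control and asset management. *The Annals of Applied Probability*, 21(3):876–907, 2011.

[5] B. C. Goodwin. Oscillatory behavior in enzymatic control processes. *Advances in Enzyme Regulation*, 3:425–438, 1965.

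[6] D. J. Hodge and K. D. Glazebrook. On the asymptotic optimality of greedy index heuristics for multi-action restless bandits. *Advances in Applied Probability*, 47(3):652–667, 2015.

[7] Y. Hong, Q. Xie, Y. Chen, and W. Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. arXiv:2306.00196, 2023.

[8] Y. Hong, Q. Xie, Y. Chen, and W. Wang. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882, 2024.

[9] H. K. Khalil. *Nonlinear Systems*, 3rd edition. Prentice Hall, 2002.

[10] A. J. McKane and T. J. Newman. Predator-prey cycles from resonant amplification of demographic stochasticity. *Physical Review Letters*, 94:218102, 2005.

[11] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, New York, 2005.

[12] S. Tănase-Nicola and J. Kurchan. Metastable states, transitions, basins and borders at finite temperatures. *Journal of Statistical Physics*, 116:1201–1245, 2004.

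[13] I. M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *The Annals of Applied Probability*, 26(4):1947–1995, 2016.

[14] R. R. Weber and G. Weiss. On an index policy for restless bandits. *Journal of Applied Probability*, 27(3):637–648, 1990.

[15] R. R. Weber and G. Weiss. Addendum to 'On an index policy for restless bandits'. *Advances in Applied Probability*, 23(2):429–430, 1991.

[16] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.
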